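\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Ti}{T_{\infty}}
\newcommand{\SH}{\mathrm{SH}_{\tau}}

\title{On stability and speedup in work stealing:\\
a sharp threshold for steal-half under arbitrary execution orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical guarantees for work stealing assume that each processor executes its newest task first and that each steal takes one task. Many schedulers instead use FIFO queues or priorities, and steal half of a queue at once. Rito and Paulino asked whether steal-half is suitable for structured computations when the duration of a steal is proportional to its size.

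We answer this question for execution time, in a synchronous model where computations are dags of out-degree at most two and thieves take the oldest tasks of random victims. For a broad family of stealing rules, one number decides the worst case: the rate $R$ at which thieves can drain a long queue. If $R>1$, a computation with work $T_1$ and span $\Ti$ takes expected time $O(T_1/P+\Ti)$ on $P$ processors under \emph{every} local execution order. If $R\le 1$, then for every $P$ a two-priority order holds the speedup to $2+\varepsilon$ on trees of arbitrarily large parallelism. For steal-half with a lock and a cost of $\tau$ rounds per task, the threshold is $\tau=1$, and the worst-case fraction of time spent looking for work tends to $\min\{1,\tau\}$ as the parallelism and then $P$ grow. For $\tau>1$, plain FIFO order can take expected time $\Omega(T_1)$ on trees of logarithmic span. Newest-first order keeps linear speedup for every fixed $\tau$, but loses it for $\tau>1$ if the lock is replaced by an optimistic commit.
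\end{abstract}

\section{Introduction}
\label{sec:intro}

A scheduler for structured computations should turn parallelism into speedup, whatever the shape of the computation. Work stealing does so: on $P$ processors, it executes a dag with work $T_1$ and span $\Ti$ in expected time $O(T_1/P+\Ti)$~\cite{BL99,ABP01}. The proofs depend on a specific discipline. The owner of a deque takes the newest node, and a thief takes only the oldest one, which it executes immediately. The node that matters most for progress is then always one steal away from being executed.

Both parts of this discipline are often dropped. Applications may prefer FIFO order, or priorities of their own~\cite{WCTT13}. To cope with irregular parallelism, thieves may take half of a queue~\cite{HS02,DLS09,ACR13}. An important node can then be buried in a long queue, or be passed from thief to thief without being executed, and the classical proofs no longer apply.

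Rito and Paulino~\cite{RP18} pointed out that the theory supporting steal-half concerns independent tasks and constant-time transfers. They left open whether it suits structured computations when transfer time is proportional to the amount transferred. They described two implementations: make other thieves wait during a transfer, or copy first and commit afterwards. They also observed that the victim can generate much work while a transfer is under way. To evaluate load balancers they proposed \emph{short-term stability}, which asks that backlogs shrink in expectation when enough processors are idle. They did not connect this criterion to execution time.

We show that a criterion of this kind is exactly what work stealing needs in order to be fast under every execution order. We work in a synchronous model with unit-time nodes, out-degree at most two and unbounded queues, where thieves take the oldest nodes of a uniformly random victim. Our contributions are:
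\begin{itemize}[itemsep=2pt]
\item The \emph{drain rate} $R$ of a stealing rule, a version of stability for steals that last many rounds (Section~\ref{sec:criterion}). The rules we cover take at most half of a queue, take time at most linear in the size of the steal, and lock out other thieves for at least a fixed fraction of any long transfer.

\item A proof that such a rule has linear speedup under every execution order if and only if $R>1$ (Section~\ref{sec:method}). If $R\le1$, then for every $P$ there are trees with $\Ti=O(\sqrt{T_1})$ on which a two-priority order has speedup at most $2+\varepsilon$. When the lock lasts for the whole transfer, the worst-case idle ratio tends to exactly $\min\{1,1/R\}$ as the parallelism and then $P$ grow.

\item An answer to the question on steal-half (Section~\ref{sec:half}). Suppose that moving a node takes $\tau$ times as long as executing it.
  \begin{enumerate}[itemsep=0pt]
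  \item With a lock, speedup is linear under every order if and only if $\tau<1$. For $\tau>1$, even FIFO order takes expected time $\Omega(T_1)$ on some trees with $\Ti=O(\log T_1)$, for every $P$.
  \item For every fixed $\tau$, linear speedup is restored by newest-first order, or by releasing the lock early.
  \item With copy-then-commit and $\tau>1$, newest-first order takes expected time $(1/4-o(1))T_1$ on some trees with $\Ti=O(T_1^{2/3})$, for all $P\le T_1^{1/7}$.
  \end{enumerate}
\end{itemize}
The constants in the upper bounds depend on the rule, and we do not optimize the coefficient of $\Ti$. We do not study space, nor seek optimal communication.

\section{A criterion to classify stealing rules}
\label{sec:criterion}

A computation is a dag with one root and out-degree at most two. It has $T_1$ nodes, and its longest path has $\Ti$ nodes. A \emph{fork} is a node of out-degree two, and a \emph{leaf} is a node of out-degree zero. A node is \emph{ready} if it has not been executed but all its predecessors have.

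The computation is executed by $P\ge2$ processors in rounds $1,\dots,T$, and the \emph{speedup} is $T_1/T$. Ready nodes are kept in \emph{pools}, which are lists sorted from oldest to newest. At the start of a round each processor is \emph{busy} (it owns a nonempty pool), \emph{copying} (a pool is in transit to it), or \emph{idle}. A pool is \emph{closed} if it is in transit or locked, and \emph{open} otherwise. A lock excludes thieves but not the owner. Initially one processor owns an open pool containing the root, and the others are idle.

\begin{definition}[Stealing rule]
\label{def:rule}
A \emph{stealing rule} consists of three integer functions of a pool size $s\ge2$: the steal size $k(s)$, the copy time $c(s)$ and the lock time $\ell(s)$. They must satisfy $1\le k(s)\le s/2$, $0\le\ell(s)\le c(s)$ and
\[
\kappa:=\sup_{s}\frac{c(s)}{1+\min\{k(s),\ell(s)\}}<\infty .
\]
The rule is \emph{exclusive} if $\ell=c$.
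\end{definition}

Note that $\ell(s)\le c(s)\le2\kappa k(s)$. For exclusive rules, the condition on $\kappa$ says only that $c(s)=O(k(s))$. Each round has two phases.

\begin{description}[leftmargin=0cm]
\item[Phase I] Each busy processor removes a node from its pool and executes it. The nodes that become ready are appended to that pool. A node whose last predecessors are executed simultaneously goes to one of their pools. A pool that is now empty is discarded, together with any lock, and its owner is idle from the next round.
\item[Phase II] Each idle processor, or \emph{thief}, targets one of the $P$ processors independently and uniformly at random. If a targeted processor is busy and its pool is open with $s\ge2$ nodes, one of the thieves targeting it steals the $k(s)$ oldest nodes. These form a new pool, which is in transit for the next $c(s)$ rounds and then belongs to the thief. The victim's pool is locked for the next $\ell(s)$ rounds. All other attempts fail.
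\end{description}

\begin{definition}[Execution order]
An \emph{execution order} is any strategy for making the choices in Phase~I. It may depend on the whole dag and on the past, but not on future random choices. \emph{LIFO} executes the newest node of the pool and \emph{FIFO} the oldest. \emph{Leaves-last} is FIFO with two priorities: it executes a leaf only if the pool has no other node. On our example trees, these three orders append two siblings in the order that the tree specifies.
\end{definition}

Let $\alpha_t$ be the fraction of processors that are idle in round $t$. Unlike~\cite{RP18}, we distinguish copying processors from idle ones. We also serve at most one thief per victim and round, as in~\cite{TGT13}. Put $\rho=1-1/e$.

\begin{lemma}
\label{lem:hit}
Given the past, a specified processor is targeted in round $t\le T$ with probability at least $\rho\alpha_t$ and at most $\rho$.
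\end{lemma}
\begin{proof}
The probability is $1-(1-1/P)^{\alpha_tP}$. It is at least $1-e^{-\alpha_t}\ge\rho\alpha_t$, by concavity. It is at most $\rho$ because $\alpha_tP\le P-1$ and $(1-1/P)^{P-1}\ge1/e$.
\end{proof}

The next lemma charges the time spent copying to the work of the victims.

\begin{lemma}
\label{lem:account}
The total copy time of the steals made from round $u$ onwards is at most $\kappa$ times the number of nodes executed from round $u$ onwards. Consequently
\[
\sum_{t=1}^{T}(1-\alpha_t)\le(1+\kappa)\frac{T_1}{P}
\qquad\text{and}\qquad T\le(1+\kappa)T_1 .
\]
\end{lemma}
\begin{proof}
A steal at size $s$ in round $t$ leaves at least $k(s)$ nodes, and none can be stolen in the next $\ell(s)$ rounds. The victim therefore executes a node of this pool in each of the rounds $t,\dots,t+\min\{k(s),\ell(s)\}$. Divide $c(s)$ equally among these nodes. Each node is charged at most once, and at most $\kappa$. The two inequalities follow by counting the rounds that processors spend busy or copying, since every round has at least one such processor.
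\end{proof}

\subsection{The drain rate}

A processor that keeps executing forks adds one node per round to its pool. Accordingly, the stability proof in~\cite{RP18} comes down to showing that more than one node per round is expected to leave such a processor. In our setting, suppose that almost all of many processors are idle. An open pool then waits about $1/\rho$ rounds for a thief, loses $k(s)$ nodes, and is locked for $\ell(s)$ rounds. This suggests the following definition.

\begin{definition}[Drain rate]
The \emph{drain rate} of a rule is
\[
R=\lim_{s\to\infty}\frac{k(s)}{\ell(s)+1/\rho}\in(0,\infty].
\]
We consider only rules for which the limit exists. A rule is \emph{stable} if $R>1$.
\end{definition}

For example, \emph{steal-$j$} has $k(s)=\min\{j,\lfloor s/2\rfloor\}$ and $c=\ell=0$, so $R=j\rho$. Steal-$1$ with LIFO order is ordinary work stealing. \emph{Locking steal-half} with cost $\tau\ge0$, denoted $\SH$, has
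\[
k(s)=\lfloor s/2\rfloor,\qquad c(s)=\ell(s)=\lfloor\tau k(s)\rfloor .
\]
Its drain rate is $1/\tau$, and $\kappa\le\max\{1,\tau\}$.

We will compare the drain rate with two measures of performance.

\begin{definition}
A rule has \emph{linear speedup} under a class of orders if, for every order in the class, every dag, every $P\ge2$ and every $\delta\in(0,1)$, we have $T=O(T_1/P+\Ti+\ln(1/\delta))$ with probability at least $1-\delta$. The hidden constant may depend only on the rule. In particular, $\E[T]=O(T_1/P+\Ti)$.
\end{definition}

\begin{definition}
Let $\bar\alpha=\frac1T\sum_{t=1}^T\alpha_t$. The \emph{worst-case idle ratio} of a rule is
\[
A(P)=\lim_{z\to\infty}\ \sup\ \E[\bar\alpha],
\]
where the supremum is over all orders and all dags with $T_1/\Ti\ge z$.
\end{definition}

\section{A method to analyze arbitrary execution orders}
\label{sec:method}

Under an arbitrary order, the position of a node in a pool says nothing about its depth. We therefore follow one path of the dag and keep track of the size of the pool that holds its current node. While this pool is large, steals from it remove nodes that took time to create, which limits how often they can occur. While it is small, the thieves have a constant chance of forcing the node's execution.

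\subsection{Following a token}

Fix a path $\pi$ from the root to a leaf, and place a \emph{token} on the root. When the token's node is executed, the token moves to the next node of $\pi$ if that node is appended to the same pool in the same round. Otherwise the token dies. A steal from the token's pool either \emph{carries} the token or \emph{leaves} it. Whenever the token's pool is closed, the cause is such a steal.

There are at most $2^{\Ti}$ tokens, and some token lives until round $T$. To find one, start from a node executed in round $T$, and repeatedly pass to the node whose execution appended the current one. We call such a token \emph{critical}.

\begin{lemma}
\label{lem:budget}
A steal at size $s$ reduces the size of the token's pool by $k(s)$ if it leaves the token, and by at least $s/2\ge k(s)$ if it carries it. Suppose that a critical token spends $U$ rounds out of transit. Then these reductions sum to at most $U$, and $T\le(1+2\kappa)U$.
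\end{lemma}
\begin{proof}
The new size is $s-k(s)$ in the first case and $k(s)$ in the second. The size starts at $1$ and is positive while the token lives. It grows by at most one per round, and does not grow in transit. This bounds the sum. The time in transit is at most $\sum c(s)\le2\kappa\sum k(s)\le2\kappa U$, summing over the steals that carry the token.
\end{proof}

The next lemma deals with small pools. Its proof is in Appendix~\ref{app:small}.

\begin{lemma}
\label{lem:small}
For every rule, integer $B\ge1$ and $\theta\in(0,1]$ there are constants $D$, $P_0$ and $\eta>0$ such that the following holds for $P\ge P_0$. Suppose that at the start of round $t$ a node $v$ lies in a pool of at most $B$ nodes, that this pool is open or reopens by round $t+B$, and that $\alpha_t\ge\theta$. Then, under any order and given any past, $v$ is executed in rounds $t,\dots,t+D-1$ with probability at least $\eta$.
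\end{lemma}

We also need a standard concentration bound.

\begin{lemma}
\label{lem:conc}
Let $Y_1,Y_2,\dots$ be indicators adapted to a filtration, and let $p_i$ be the probability that $Y_i=1$ given the past. For $\theta,x>0$, with probability at least $1-e^{-x}$, every $n$ satisfies
\[
\sum_{i\le n}p_i\le(1+\theta)\Bigl(\sum_{i\le n}Y_i+x/\theta\Bigr).
\]
\end{lemma}
\begin{proof}
Given the past, $e^{-\theta Y_i}$ has expectation at most $\exp(-(1-e^{-\theta})p_i)$. Hence $\exp\sum_{i\le n}\bigl((1-e^{-\theta})p_i-\theta Y_i\bigr)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it ever exceeds $e^x$ with probability at most $e^{-x}$. Finally, $1-e^{-\theta}\ge\theta/(1+\theta)$.
\end{proof}

Fix an integer $b\ge2$. A round of a token's life is \emph{large} if, after Phase~I, the token is alive and its pool is open with more than $b$ nodes. A steal from its pool in such a round is a \emph{large steal}. A round is \emph{blocked} if the token's pool is closed because of a large steal. The other rounds are \emph{small}. From now on, $X=\Ti+\ln(1/\delta)$.

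\begin{lemma}[Token Lemma]
\label{lem:token}
For every rule, $b\ge2$ and $\theta\in(0,1]$ there is a constant $C$ such that the following holds for all $P\ge C$, all dags and all orders. With probability at least $1-\delta$, every critical token satisfies
\[
\sum_{t\text{ not blocked}}\alpha_t\le(1+\theta)\frac{H}{\rho}+\theta T+CX,
\]
where $H$ is its number of large steals.
\end{lemma}
\begin{proof}
Fix any token, and let $x=\Ti+\ln(2/\delta)\le2X$. In a large round $t$, a large steal occurs with conditional probability at least $\rho\alpha_t$. By Lemma~\ref{lem:conc}, except with probability $e^{-x}$,
\[
\sum_{t\text{ large}}\alpha_t\le\frac{1+\theta}{\rho}\Bigl(H+\frac{x}{\theta}\Bigr).
\]
The small rounds with $\alpha_t<\theta$ contribute at most $\theta T$.

Let $B=b+1+\max_{s\le b}c(s)$. Call a round \emph{eligible} if the token's node satisfies the hypotheses of Lemma~\ref{lem:small} at its start. Consider a small round other than the token's last. Either the pool is open and starts the round with at most $b+1$ nodes, or it is closed because of a steal at size at most $b$. In both cases the round is eligible if $\alpha_t\ge\theta$.

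Start a trial of $D$ rounds at each eligible round that is not part of an earlier trial. A trial succeeds if the node holding the token at its start is executed during it. Each trial succeeds with conditional probability at least $\eta$, and at most $\Ti$ trials succeed. By Lemma~\ref{lem:conc} with parameter $1$, there are at most $2(\Ti+x)/\eta$ trials, except with probability $e^{-x}$. Thus at most $1+2D(\Ti+x)/\eta=O(X)$ small rounds have $\alpha_t\ge\theta$.

Add the three contributions. By a union bound over all tokens, the probability of failure is at most $2^{\Ti}\cdot2e^{-x}\le\delta$.
\end{proof}

\subsection{The performance of stable rules and of LIFO order}

\begin{theorem}
\label{thm:upper}
Every stable rule has linear speedup under all execution orders. If the rule is also exclusive, then for each $\varepsilon\in(0,1-1/R)$ there is a constant $C$ such that, for all $P\ge C$, all dags and all orders, with probability at least $1-\delta$,
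\[
\bar\alpha\le\frac1R+\varepsilon+\frac{CX}{T}
\qquad\text{and}\qquad
T\le\frac{(1+\kappa)T_1/P+CX}{1-1/R-\varepsilon}.
\]
\end{theorem}
\begin{proof}
Fix $\varepsilon\in(0,1-1/R)$. Choose $Q\in(1,R)$ and $\theta\in(0,1]$ with
\[
(1+\theta)/Q+\theta(1+2\kappa)\le1/R+\varepsilon .
\]
Choose $b$ such that $k(s)\ge Q(\ell(s)+1/\rho)$ for all $s>b$, and take $C$ from Lemma~\ref{lem:token}. If $P<C$, Lemma~\ref{lem:account} already gives $T=O(T_1/P)$. Assume that $P\ge C$ and that the conclusion of Lemma~\ref{lem:token} holds, and fix a critical token.

If the rule is exclusive, call all rounds \emph{counted}. Otherwise, count only the rounds in which the token is out of transit. Let $T'$ be the number of counted rounds. In both cases, a steal at size $s$ closes the token's pool for at most $\ell(s)$ counted rounds. Lemma~\ref{lem:budget} gives $T\le(1+2\kappa)T'$ and
\[
\sum_{\text{large steals}}\ell(s)+\frac H\rho
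\le\frac1Q\sum_{\text{large steals}}k(s)\le\frac{T'}{Q}.
\]
Bound $\alpha_t$ by $1$ in the blocked rounds and use Lemma~\ref{lem:token} for the others. This gives
\[
\sum_{t\text{ counted}}\alpha_t\le(1+\theta)\frac{T'}{Q}+\theta T+CX
\le\Bigl(\frac1R+\varepsilon\Bigr)T'+CX .
\]
Together with Lemma~\ref{lem:account}, we obtain $(1-1/R-\varepsilon)T'\le(1+\kappa)T_1/P+CX$. All the claims follow, since $T=O(T')$ in general and $T=T'$ for exclusive rules.
\end{proof}

The Token Lemma also shows why ordinary work stealing is fast although it is not stable. Under LIFO order, few nodes ever lie ahead of the token.

\begin{theorem}
\label{thm:lifo}
Every stealing rule has linear speedup under LIFO order.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:token} with $b=16$ and $\theta=1/(4+8\kappa)$, so that $(1+\theta)/\rho\le2$. As before, we may assume $P\ge C$. Fix a critical token, and let $U$ be as in Lemma~\ref{lem:budget}.

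Let $a$ be the number of nodes in the token's pool that are older than the token's node. Under LIFO, $a$ increases only when the token advances along its path, and then by at most one. A steal that leaves the token decreases $a$ by $k(s)$. Such steals therefore remove at most $\Ti$ nodes in total. There are at most $\Ti$ of them, and they lock the token's pool for at most $2\kappa\Ti$ rounds. By Lemma~\ref{lem:budget}, at most $U/8$ large steals carry the token. Hence $H\le\Ti+U/8$, and
\[
\sum_{t\text{ out of transit}}\alpha_t\le2\kappa\Ti+2(\Ti+U/8)+U/4+CX=U/2+O(X).
\]
Lemma~\ref{lem:account} gives $U=O(T_1/P+X)$, and $T\le(1+2\kappa)U$.
\end{proof}

\subsection{A matching computation}

We now build a computation that first keeps all processors busy while one of them accumulates leaves. When the others become idle, those leaves shield the remaining forks from them. A \emph{chain} is a path without forks. A \emph{comb} is a path of forks whose children outside the path are all leaves.

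\begin{lemma}
\label{lem:lower}
Fix a rule with $R<\infty$, a number of processors $P\ge2$, and $\beta>1$ with $1-1/\beta<\min\{1,1/R\}$. There are arbitrarily large trees with $\Ti=O(\sqrt{T_1})$ on which, under leaves-last order and with probability $1-o(1)$,
\[
\frac{T_1}{T}\le\frac{P-1}{\beta}+2+o(1)
\qquad\text{and}\qquad
\bar\alpha\ge1-\frac1\beta-\frac{2(1+\kappa)}{P}-o(1).
\]
\end{lemma}
\begin{proof}
Let $m\to\infty$ through powers of two, and let $K=m^2$. Hidden constants may depend on the rule, $P$ and $\beta$. Choose $Q$ with $\max\{1,R\}<Q<\beta/(\beta-1)$. For large $m$, every $s\ge4m$ satisfies $k(s)\le Q(\ell(s)+1/\rho)$.

The tree begins with $P-1$ forks, which lead to $P$ chains of $m$ nodes each. All chains but one are followed by a complete binary tree with $K-1$ nodes. The remaining chain is followed by the \emph{generator}: a complete binary tree of $m-1$ forks, leading to $m$ combs of $\lceil\beta m\rceil$ forks each. The generator has $N=\beta K+O(m)$ forks and $N+1$ leaves. Thus
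\[
T_1=(P-1)K+Pm+2N+1,\qquad \Ti=O(m).
\]

\emph{The chains spread out.} No chain is completed in the first $m$ rounds. During these rounds there are at most $P$ ready nodes and no pool disappears. Hence there are at most $P-1$ steals, only $O(1)$ rounds have a closed pool, and the first $P-1$ forks are executed within $O(1)$ rounds. In any later round with fewer than $P$ pools, all open, some processor is idle and some pool has at least two nodes. A steal then occurs with probability at least $1/P$. So, with probability $1-o(1)$, every processor starts round $m+1$ with an open pool holding one chain node. Assume that this happens.

Each processor now has at least $K$ nodes ahead of it. All are therefore busy in rounds $m+1,\dots,K$, and no steal occurs in these rounds. Let $p$ be the processor that reaches the generator. It completes its chain in a round $t_0\le2m$.

\emph{No fork of the generator is stolen.} As long as none has been stolen, $p$ executes a fork in each of the rounds $t_0+1,\dots,t_0+N$. The generator's forks are covered by $m$ paths, so at most $m$ of them are ready at once. Each is thus executed within $m$ rounds of being appended, and all forks in $p$'s pool are among its $2m$ newest nodes. It suffices to show that every steal from $p$ up to round $t_0+N$ occurs at size at least $4m$.

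Let $V_u$ count the rounds strictly between $K$ and $u$ in which $p$ owns an open pool. Let $H_u$ count those among them in which $p$ is targeted. By Lemma~\ref{lem:hit}, $H_u-\rho V_u$ is bounded above by a martingale that starts at $0$ and has increments in $[-1,1]$. There are $O(K)$ rounds to consider. By the $L^2$ maximal inequality for martingales, with probability $1-o(1)$,
\[
H_u\le\rho V_u+K^{2/3}\qquad\text{for all }u\le t_0+N .
\]
Consider a steal from $p$ in a round $u$ with $K<u\le t_0+N$. Suppose inductively that the earlier steals from $p$ since round $K$ occurred at sizes at least $4m$. Their locks have expired, so their lock times and $V_u$ sum to at most $u-K$. They removed at most
\[
Q\Bigl(\sum\ell(s)+H_u/\rho\Bigr)\le Q(u-K)+o(K)
\]
nodes. Since $Q>1$ and $u\le\beta K+O(m)$, the present size is at least
\[
u-t_0-Q(u-K)-o(K)\ge\bigl(\beta-Q(\beta-1)\bigr)K-o(K)\ge4m .
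\]
This completes the induction.

\emph{The two bounds.} Processor $p$ executes all $N$ forks, so $T\ge N$, which gives the bound on the speedup. At most $T_1-P(K-m)\le2N+2Pm$ nodes are executed after round $K$. By Lemma~\ref{lem:account},
\[
\sum_t\alpha_t\ge T-K-(1+\kappa)(2N/P+2m).
\]
Dividing by $T\ge N$ gives the bound on $\bar\alpha$.
\end{proof}

We can now state our main result.

\begin{theorem}
\label{thm:main}
Consider a stealing rule with drain rate $R$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The rule has linear speedup under all execution orders if and only if $R>1$.
\item If $R\le1$, then for every $P\ge2$ and $\varepsilon>0$ there are arbitrarily large trees with $\Ti=O(\sqrt{T_1})$ on which leaves-last order has speedup at most $2+\varepsilon$ with probability $1-o(1)$.
\item If the rule is exclusive, then $\lim_{P\to\infty}A(P)=\min\{1,1/R\}$.
\end{enumerate}
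\end{theorem}
\begin{proof}
If $R\le1$, Lemma~\ref{lem:lower} allows every $\beta>1$. Taking $\beta$ large proves (b). Part (a) follows from (b) and Theorem~\ref{thm:upper}.

For (c), letting $1-1/\beta$ approach $\min\{1,1/R\}$ in Lemma~\ref{lem:lower} gives $A(P)\ge\min\{1,1/R\}-2(1+\kappa)/P$. This inequality is trivial when $R=\infty$. The upper bound is trivial when $R\le1$. When $R>1$, apply Theorem~\ref{thm:upper} with $\delta=\varepsilon$. Since $T\ge T_1/P$, the term $CX/T$ vanishes as $T_1/\Ti\to\infty$. Thus $A(P)\le1/R+2\varepsilon$ for all $P\ge C$.
\end{proof}

When transfers are free, every processor that is not idle is working. Part (c) then gives the limiting worst-case efficiency $T_1/(PT)$ exactly. It is $0$ for steal-$1$, it is $1-1/(2\rho)\approx0.209$ for steal-$2$, and it is $1$ for steal-half.

\section{Steal-half with proportional transfer times}
\label{sec:half}

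\subsection{Locking transfers}

The first implementation described in~\cite{RP18} keeps other thieves away from a pool during a transfer. We model it by $\SH$, in which a thief that finds a lock tries again in the next round.

\begin{corollary}
\label{cor:half}
Fix $\tau\ge0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\SH$ has linear speedup under all orders if and only if $\tau<1$. Its worst-case idle ratio tends to $\min\{1,\tau\}$ as $P\to\infty$.
\item $\SH$ has linear speedup under LIFO order.
\item Let $\tau\ge1$, and shorten the lock to $\ell(s)=\lfloor k(s)/2\rfloor$ while keeping the copy time. The resulting rule has linear speedup under all orders.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (a) and (b) follow from Theorems~\ref{thm:main} and~\ref{thm:lifo}. The rule in (c) has $\kappa\le2\tau$ and $R=2$.
\end{proof}

The rule in (c) requires a queue from which several thieves can copy disjoint, already claimed ranges at once. Below the threshold, our bounds also show how speedup degrades. For fixed $0<\tau<1$ we have $\kappa\le1$. By Theorem~\ref{thm:upper} and Lemma~\ref{lem:lower}, as the parallelism tends to infinity, the worst-case speedup lies between $(1-\tau)P/2-o(P)$ and $(1-\tau)P+2$.

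Lemma~\ref{lem:lower} uses priorities, and its trees depend on $P$. Above the threshold, neither is needed.

\begin{theorem}
\label{thm:fifo}
For every $\tau>1$ there are a constant $\gamma>0$ and arbitrarily large trees with $\Ti=O(\log T_1)$ such that, for every $P\ge2$, $\SH$ under FIFO order satisfies $\Pr[T\ge\gamma T_1]\ge\gamma$. In particular, $\E[T]=\Omega(T_1)$ uniformly in $P$.
\end{theorem}

On these trees the steals from the first processor grow geometrically. Their positions are predictable enough that the tree can offer only leaves to each of them. The full proof is in Appendix~\ref{app:fifo}.

\subsection{Optimistic transfers}

The second implementation uses no lock. In \emph{optimistic steal-half} with cost $\tau>1$, every thief that targets a busy processor with $s\ge2$ nodes spends the next $\lfloor\tau k\rfloor$ rounds copying the $k=\lfloor s/2\rfloor$ oldest ones. Meanwhile these nodes stay in the victim's pool. At the end of the last of these rounds the thief tries to \emph{commit}, and simultaneous tries are handled one at a time. If all the copied nodes are still in the victim's pool, they are removed and become the thief's pool. Otherwise the thief is idle again.

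This protocol is not a rule in the sense of Definition~\ref{def:rule}, because failed attempts can be expensive. One long pool can occupy every thief, and Theorem~\ref{thm:lifo} does not extend to it.

\begin{theorem}
\label{thm:optimistic}
Fix $\tau>1$. There are arbitrarily large trees with $\Ti=O(T_1^{2/3})$ on which optimistic steal-half under LIFO order has $\E[T]\ge(1/4-o(1))T_1$ for all $2\le P\le T_1^{1/7}$.
\end{theorem}
\begin{proof}
The tree consists of $m$ blocks. Each begins with a fork, its \emph{head}. The head appends first the start of a path of $2m$ forks, the \emph{trunk}, and then the start of a comb of $m^2$ forks. Each comb fork appends a leaf before the next comb fork. Each trunk fork appends first the next trunk node and then the start of a chain of $m$ nodes. The node after the last trunk fork is the next head, and after the last block this head is a leaf. Thus $T_1=4m^3+O(m^2)$ and $\Ti=O(m^2)$.

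Suppose that processor $p$ executes the head of a block in round $t$. Condition on the past, and let $I=\{t+1,\dots,t+m^2\}$. Each comb fork is the newest node of the pool from the time it is appended until it is executed. It is never copied, so $p$ executes the comb's forks in the rounds of $I$.

A successful commit removes the oldest node of the pool, and so invalidates all other copies in progress from that pool. Hence successful steals from one pool occupy disjoint intervals of rounds, and a steal of $k$ nodes occupies $1+\lfloor\tau k\rfloor>\tau k$ rounds. By Phase~II of round $t+i\in I$, at least $i$ leaves of the comb have been appended. At most $i/\tau$ of them have been removed, since the steals removing them began after round $t$. So $p$'s pool has at least $(1-1/\tau)i$ nodes.

A thief that targets $p$ in this round therefore makes no new attempt for at least $(\tau-1)i/2-O(1)$ rounds. It follows that each processor targets $p$ only $O(\log m)$ times during $I$. Every attempt targets $p$ with probability $1/P$, so the expected number of all attempts during $I$ is $O(P^2\log m)$. At most $P$ copies were in progress before $I$. The expected number of commits during $I$, on all pools, is therefore also $O(P^2\log m)$.

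Let $u_1<\dots<u_{2m+1}$ be the rounds in which the trunk forks and the next head are executed. If no commit occurs in rounds $u_i,\dots,u_{i+1}-1$, then the processor that executed the $i$-th fork runs its whole chain first, and $u_{i+1}-u_i>m$. If $u_{2m+1}\in I$, fewer than $m$ of the $2m$ gaps exceed $m$, so $I$ contains more than $m$ commits. By Markov's inequality this has probability $O(P^2\log m/m)$, which is $o(1)$ because $P^2=O(m^{6/7})$.

The expected time between consecutive heads is thus at least $(1-o(1))m^2$. Summing over the blocks gives $\E[T]\ge(1-o(1))m^3$.
\end{proof}

\section{Related work}

The closest work is that of Rito and Paulino~\cite{RP18}. The question on steal-half, the two transfer protocols, the division of rounds into phases and the idea of stability as a function of the idle ratio all come from their paper. They prove that work stealing fails their stability criterion, and that a variant which also spreads work meets it for idle ratios in $[0.7375,1)$. The drain rate differs from their criterion in two ways. It averages over the duration of a steal, and it concerns only long pools and idle ratios close to one. We know of no earlier execution time bound for work stealing on general dags that allows an arbitrary local order, or that charges steal-half for each node transferred.

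Blumofe and Leiserson~\cite{BL99} proved the bound $T_1/P+O(\Ti)$ for fully strict computations. Arora \textit{et al.}~\cite{ABP01} treated general dags and multiprogrammed machines, and Tchiboukdjian \textit{et al.}~\cite{TGT13} sharpened the constants in a synchronous model. On dags, all three analyses use the ordering of a deque by depth and steal one node at a time. For that discipline their bounds are more precise than Theorem~\ref{thm:lifo}. Karp and Zhang~\cite{KZ93} analyzed backtrack search in which a depth-first processor donates half of its shallowest frontier nodes. Following one path and taking a union bound over all paths is a standard device, used in their work and in the delay-sequence arguments of~\cite{Ran90,BL99}. What we add is an accounting of pool sizes along the path, which replaces the ordering by depth.

For independent tasks, Berenbrink \textit{et al.}~\cite{BFG03} proved the stability of steal-half under random arrivals. Describing a rule by the number of tasks taken as a function of queue length follows their work. Makespan bounds for steal-half on independent tasks appear in~\cite{TGT13}, and Gast \textit{et al.}~\cite{GKTW18} add a communication latency that does not depend on the size of the steal.

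On the practical side, Hendler and Shavit~\cite{HS02} designed a non-blocking steal-half queue. Dinan \textit{et al.}~\cite{DLS09} used steal-half on distributed memory, and Acar \textit{et al.}~\cite{ACR13} used it with private deques. Wimmer \textit{et al.}~\cite{WCTT13} let applications choose the execution order. Kataru \textit{et al.}~\cite{KDJ26} give a queue for bulk steals by one thief at a time, and report that steal latency grows almost linearly with batch size in the queues they compare against. Our lower bounds concern idealized protocols with unbounded pools, and are not claims about these implementations.

\section{Conclusion}

In our model, a stealing rule has linear speedup under every execution order exactly when it drains a long pool faster than one processor can fill it. For exclusive rules, the same rate determines the limiting worst-case idle ratio. Locking steal-half is therefore suitable under every order if and only if moving a node is cheaper than executing it. When moving is more expensive, LIFO order or an early release of the lock preserves linear speedup, while FIFO order or an optimistic commit can reduce the speedup to a constant.

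Several cases remain open. We have not analyzed optimistic transfers with $\tau\le1$, nor linear-time transfers that claim their nodes first and take no lock at all, for which $\kappa$ is infinite. Our bounds on the speedup of $\SH$ for $0<\tau<1$ differ by a factor of two. It would also be useful to find the best coefficient of $\Ti$, and to remove the assumption of synchrony.

\appendix

\section{Full proof of Lemma~\ref{lem:small}}
\label{app:small}

The \emph{holder} of $v$ is the processor that owns or is copying its pool. We first show that $v$ is executed within a bounded number of rounds if its holder is targeted in every round.

At the start of each round in which $v$'s pool is open, record the pair $(a,s)$. Here $s$ is the size of the pool and $a$ is the number of its nodes older than $v$. Unless $v$ is executed earlier, the first pair is recorded by round $t+B$ and has $a<s\le2B$. The value of $a$ never increases while $v$ waits.

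If $s=1$, then $v$ is executed in this round. Suppose that $s\ge2$ and that $v$ is not executed. Let $s'\le s+1$ be the size after Phase~I. There are three cases.
\begin{itemize}[itemsep=0pt]
\item If $s'=1$, the next pair is $(0,1)$.
\item If $s'\ge2$ and the steal carries $v$, the next recorded size is $k(s')\le\lfloor(s+1)/2\rfloor<s$.
\item If $s'\ge2$ and the steal leaves $v$, then $a$ decreases, because the stolen nodes are the oldest. The next recorded size, if there is one, is at most $s'+\ell(s')$.
\end{itemize}
The recorded pairs thus decrease lexicographically, so there is no infinite sequence of them. Each pair has finitely many possible successors. By K\"onig's lemma, only finitely many sequences are possible. The time from a pair $(a,s)$ to the next pair, or to the execution of $v$, is at most $1+\max_{s'\le s+1}c(s')$. Hence $v$ is executed within $D$ rounds, where $D$ depends only on $B$ and the rule.

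It remains to show that thieves stay available for $D$ rounds. Let $\theta_0=\theta$ and $\theta_{i+1}=\theta_i^2/2$. Choose $P_0$ such that $\exp(-\theta_i^2P_0/8)\le\rho\theta_i/2$ for all $i<D$. Suppose that $\alpha_{t+i}\ge\theta_i$ and that $v$ is still waiting after Phase~I of round $t+i$. By Lemma~\ref{lem:hit}, its holder is targeted with probability at least $\rho\theta_i$.

A thief that targets an idle processor fails and stays idle. The number of such thieves is binomial with mean at least $\theta_i^2P$. By the Chernoff bound,
\[
\Pr[\alpha_{t+i+1}<\theta_{i+1}]\le\exp(-\theta_i^2P/8)\le\rho\theta_i/2 .
\]
So, with conditional probability at least $\rho\theta_i/2$, the holder is targeted and $\alpha_{t+i+1}\ge\theta_{i+1}$. The lemma follows with $\eta=\prod_{i<D}(\rho\theta_i/2)$. \qed

\section{Full proof of Theorem~\ref{thm:fifo}}
\label{app:fifo}

Choose $g$ with $\max\{1,(\tau-1)/2\}<g<(\tau+1)/2$, and set
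\[
\sigma=\frac{2(g-1)}{\tau+1},\quad
\mu=\frac\sigma4\Bigl(\frac{\tau+1}{2}-g\Bigr),\quad
\zeta=\frac{\mu}{2g},\quad
\xi=\frac\zeta2\Bigl(g-\frac{\tau-1}{2}\Bigr).
\]
All four are positive, with $\sigma<1$ and $\zeta<\mu<\sigma/4$. Let $x_0$ be a sufficiently large integer, depending only on $\tau$. The terms written $O(1)$ below do not depend on $x_0$. Let $x_j=g^jx_0$, and let $F_j$ be an odd integer within distance $1$ of $(1+\sigma)x_j$.

\paragraph{The tree.}
For $n\ge1$, the nodes are $1,\dots,F_n$ in breadth-first order. The $i$-th fork has children $2i$ and $2i+1$, appended in this order. The forks are the nodes $1,\dots,(F_0-1)/2$ and, for each $0\le j<n$, a \emph{run} of $(F_{j+1}-F_j)/2$ consecutive nodes starting at $\lceil(1+\sigma/2+\mu)x_j\rceil$. All other nodes are leaves. Since $2\mu=(g-1)/2-\sigma g/2$, we have
\[
1+\sigma/2+\mu+(1+\sigma)(g-1)/2=g-\mu .
\]
Run $j$ therefore ends at $x_{j+1}-\mu x_j+O(1)$.

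Let $F(h)$ be one plus twice the number of forks among $1,\dots,h$. For $h\le x_0$, we have $F(h)=\min\{2h+1,F_0\}\ge(1+\sigma/2)h$. For $x_j\le h\le x_{j+1}$ with $j<n$, the difference $F(h)-h$ is smallest either just before run $j$ or at the right end of the interval. Its values there are $(\sigma/2-\mu)x_j+O(1)$ and $\sigma x_{j+1}+O(1)$, and both are at least $\sigma x_j/4$. Hence
\begin{equation}
\label{eq:growth}
F(h)\ge\Bigl(1+\frac{\sigma}{4g}\Bigr)h\quad\text{for }h\le x_n,
\qquad F(h)=F_n\quad\text{for }h\ge x_n .
\end{equation}
In particular $F(h)>h$ for $h<F_n$, so every node other than $1$ has an earlier parent, and we have defined a tree with $T_1=F_n$. If its first $i$ levels have $h$ nodes, then its first $i+1$ levels have $F(h)$ nodes. By~\eqref{eq:growth}, $\Ti=O(\log T_1)$.

\paragraph{The intended execution.}
Let $p$ own the root, and let $h$ count the nodes executed by $p$ or stolen from it. As long as no fork has been stolen, $p$'s pool is $h+1,\dots,F(h)$. Number the steals from $p$ starting at $0$, and let $h_j=x_j+e_j$ be the value of $h$ just before steal $j$. Say that steal $j$ is \emph{on time} if $|e_j|\le\zeta x_j$.

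Suppose that steals $0,\dots,j$ are on time, where $j<n$ and $e_0=0$. Since $\zeta<\mu/g$, the position $h_j$ lies after all forks that precede run $j$. It also lies before run $j$. Thus $F(h_j)=F_j$, and the steal takes
\[
k_j=\lfloor(F_j-h_j)/2\rfloor=(\sigma x_j-e_j)/2+O(1)
\]
nodes. The last of them has number at most $(1+\sigma/2+\zeta/2)x_j+1$, which is before run $j$. So the steal takes only leaves.

Let $W_j$ be the number of open rounds of $p$'s pool after steal $j$, up to and including the next steal. Then $h_{j+1}=h_j+k_j+\lfloor\tau k_j\rfloor+W_j$. Since $1+(\tau+1)\sigma/2=g$,
\[
e_{j+1}=-\frac{\tau-1}{2}\,e_j+W_j+O(1).
\]
If $W_j\le\xi x_j$, then $|e_{j+1}|\le\zeta x_{j+1}-\xi x_j+O(1)$, so steal $j+1$ is on time. The same calculation shows that $|h-x_{j+1}|\le\zeta x_{j+1}$ during the first $\lfloor\xi x_j\rfloor$ open rounds, up to the next steal. The pool therefore has at least two nodes in these rounds, and any attempt on $p$ produces a steal.

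If steals $0,\dots,n$ are all on time, then $p$ executes every fork, and $T\ge(T_1-1)/2$.

\paragraph{Its probability.}
Let $P_1=\max\{4,\,24(2\tau+1)/\xi\}$. For $P<P_1$, the theorem follows from $T\ge T_1/P_1$. Assume $P\ge P_1$.

Before the first steal there are $P-1$ thieves. In each round they all miss $p$ with probability between $1/e$ and $1/2$. So the first steal occurs in round $x_0$, giving $e_0=0$, with probability at least $e^{-x_0}$.

Now condition on a history in which steals $0,\dots,j$ are on time. Until steal $j+1$, the other processors receive at most $F_j\le3x_j$ nodes from $p$, all of them leaves. A pool of leaves is robbed at most once: after losing $k$ nodes it keeps at most $k+1$, and it is locked for at least $k$ rounds. A batch of $k$ leaves stolen from $p$ thus causes transfers of sizes at most $k,k/2,k/4,\dots$, whose total copy time is at most $2\tau k$. Until steal $j+1$, the other processors therefore spend a total of at most $3(2\tau+1)x_j$ rounds busy or copying.

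In a round with $\alpha_t<1/2$, at least $P/4$ processors other than $p$ are busy or copying. There are at most $12(2\tau+1)x_j/P\le\xi x_j/2$ such rounds until steal $j+1$. In every other round, $p$ is targeted with conditional probability at least $\rho/2$. Hence the conditional probability that no steal occurs in the first $\lfloor\xi x_j\rfloor$ open rounds is at most
\[
(1-\rho/2)^{\xi x_j/2-1}.
\]
For $x_0$ large, these bounds sum to at most $1/2$ over all $j\ge0$. All the steals are therefore on time with probability at least $e^{-x_0}/2$. This constant depends only on $\tau$, which proves the theorem. \qed

\end{document}
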